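\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Super models as priors:\\A phase transition in the learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusion theory of the super-model paradigm treats the steady distribution of pre-training as a prior for fine-tuning. It replaces this distribution with a Gaussian and concludes that a domain shift costs its squared norm. This paper studies the exact steady distribution of mini-batch stochastic gradient descent (SGD), for least squares on unit-norm features of finite or infinite dimension. We prove a sharp transition at learning rate $\eta=2$, which lies inside the stable range of mini-batch SGD. (1) Below the threshold, the Gaussian prediction of the domain discrepancy is correct up to a factor $1-\eta/2$, for every target domain. (2) Above it, the steady distribution is a sparsity prior: a shift made of $m$ kernel functions costs $m$ times a squared logarithm of its size. As a result, one pre-training run yields a prior that attains the minimax fine-tuning rate, up to logarithms, over a whole scale of Sobolev classes, with no tuning. Below the threshold, the same procedure is provably slower by a power of the sample size, and for analytic kernels it needs exponentially more data. The transition is invisible to the order of magnitude of the covariance, and to every model that depends only on the ratio of learning rate to batch size.
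\end{abstract}

\section{Introduction}

A super model, or foundation model, is trained once and then adapted by many users, each with a small data set. \citet{he2022} proposed a PAC-Bayesian account of why this saves data. Pre-training by SGD converges to a steady distribution $Q_{PT}$, and this distribution is a good prior for the target task. Since the prior is built before the users arrive, the central question is how well one such distribution can serve many different target domains.

He and Tao model SGD by an Ornstein--Uhlenbeck process. Then $Q_{PT}$ is Gaussian, with covariance proportional to the ratio of the learning rate $\eta$ to the batch size $b$, and their domain discrepancy is quadratic in the shift of the minimizer. A fixed Gaussian prior suits shifts of one size and one smoothness. For larger or rougher shifts it can be very poor \citep{castillo2008,vaart2011}. If the Gaussian picture were complete, the steady distribution could serve only a narrow range of users well.

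In this paper, we remove the diffusion approximation. We keep the quadratic risk, realized as least squares on unit-norm features with kernel $K$, and analyze the discrete SGD recursion itself. Let $\Delta$ be the difference between the target regression function $f_{FT}$ and the source regression function. We measure the domain discrepancy by the optimal value of the PAC-Bayesian objective,
\[
D_s(\Delta)=\min_Q\big\{s\,\E_{f\sim Q}\|f-f_{FT}\|_\nu^2+\KL(Q\|Q_{PT})\big\},
\]
where $\|\cdot\|_\nu$ is the $L^2$ norm on the target domain. Fine-tuning with prior $Q_{PT}$ on $N$ examples has excess risk at most $11D_{N/4}(\Delta)/N$.

Write $D_s^\tau$ for the value predicted by the diffusion model. For $\eta<2$, we prove
\[
(1-\eta/2)\,D_s^\tau(\Delta)\le D_s(\Delta)\le (1-\eta/2)^{-1}D_s^\tau(\Delta).
\]
This justifies the diffusion model with no limit in $\eta$ and no dependence on the dimension.

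Mini-batch SGD remains stable beyond $\eta=2$, and there the answer is of a different kind. Our main theorem states that, for every expansion $h=\sum_{j=1}^m a_jK(x_j,\cdot)$,
\[
D_s(\Delta)\le 2s\|h-\Delta\|_\nu^2+C D_s^\tau(0)+Cm\log^2\Big(2+m+\frac{\sum_j|a_j|}{\sigma}+s\sigma^2\Big),
\]
where $\sigma^2$ is the variance of the source labels. The centers $x_j$ are arbitrary. The squared norm of the shift has been replaced by the number of terms needed to describe it.

The theory has three consequences.
\begin{itemize}
\item Above the threshold, plain SGD produces an adaptive prior. Up to logarithms, it matches every inflated version of the Gaussian prior at once (Theorem \ref{thm:oracle}). On shifts with a jump at an unknown location, its discrepancy is polynomially smaller than that of any Gaussian prior (Corollary \ref{cor:jump}).

\item The transition affects the true risk as well as the bound. For a kernel of smoothness $r$ and shifts of smoothness $\beta<r-d/2$ on a $d$-dimensional input space, the worst-case risk improves from order $N^{-\beta/r}$ to the minimax order $N^{-2\beta/(2\beta+d)}$, up to logarithms. For an analytic kernel, it improves from logarithmic to polynomial decay (Theorem \ref{thm:rates}).

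\item The ratio $\eta/b$ does not determine the quality of the prior. The choices $(\eta,b)=(3/4,1)$ and $(3,4)$ have the same diffusion model, and both are stable when the Hessian has norm at most $1/2$. The first has an exactly Gaussian steady distribution. The second has an adaptive one.
\end{itemize}

\section{Background}

This section places the results among earlier work on SGD, priors, and transfer.

\textbf{Steady distributions of SGD.} The Ornstein--Uhlenbeck model used by \citet{he2022} follows \citet{mandt2017}. Quantitative Gaussian approximations \citep{wang2026} and large-deviation estimates \citep{azizian2024} are available as the learning rate tends to zero. \citet{li2021} study when the diffusion approximation fails at practical learning rates. Our stability condition is the mini-batch condition of \citet{ma2018}.

\textbf{Heavy tails and loss spikes.} A random linear recursion that sometimes expands typically has a power-law tail \citep{kesten1973}, and one that never expands has a thin tail \citep{goldie1996}. \citet{gurbuzbalaban2021} and \citet{hodgkinson2021} apply this theory to SGD. \citet{gess2026} analyze large loss spikes by large deviations and relate them to curricula of least relative entropy. It is therefore known that overshooting makes large excursions likely. A tail estimate, however, says little about where an excursion goes. A useful prior needs mass in a small ball around a \emph{prescribed} function, in a space that may have infinite dimension. To our knowledge, the estimate of this mass in Theorem \ref{thm:sparse}, and the resulting adaptivity of the steady distribution, are new.

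\textbf{Adaptive priors.} The rates of fixed Gaussian process priors, and their limitations, are established by \citet{castillo2008} and \citet{vaart2011}. Adaptation is usually designed into the prior, through a random or estimated scale \citep{szabo2013}, sparsity \citep{dalalyan2008}, or heavy-tailed coefficients \citep{agapiou2024}. The advantage of nonlinear methods on functions with jumps is classical \citep{donoho1998}. The rates below are the familiar ones of this literature. The point is that an optimizer produces a prior attaining them, without any such design.

\textbf{Transfer from pre-training.} \citet{shwartz2022} fit a Gaussian to the SGD iterates on the source task and rescale its covariance before using it as a downstream prior. Recent minimax results for fine-tuning use explicit ridge or sparse regularization \citep{shabanzadeh2026,chai2026}. We use the steady distribution with no fitting and no rescaling.

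\section{Notations and preliminaries}

The input space $\cX$ is a compact metric space, and $\phi:\cX\to\cH$ is a continuous feature map into a separable real Hilbert space with norm $\|\cdot\|$. A parameter $\theta\in\cH$ defines the function $\theta(x)=\langle\theta,\phi(x)\rangle$, and $K(x,x')=\langle\phi(x),\phi(x')\rangle$. An \emph{expansion} with $m\ge1$ terms and \emph{weight} $A$ is a vector $\sum_{j=1}^ma_j\phi(x_j)$ with $\sum_j|a_j|\le A$.

The source inputs have law $\mu$. The target inputs have an arbitrary law $\nu$ on $\cX$. The source Hessian is $H=\int\phi\otimes\phi\,d\mu$. We write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$, and $K_\nu$ for the integral operator of $K$ on that space.

\begin{assumption}\label{as:features}
The features satisfy $\|\phi(x)\|=1$ and span a dense subspace of $\cH$. For some $d_0<\infty$,
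\[
\mu\{x':\|\phi(x')-\phi(x)\|\le\delta\}\ge\delta^{d_0}\qquad\text{for all }x\in\cX,\ 0<\delta\le1/2.
\]
\end{assumption}

\begin{remark}
The last condition holds when $\phi$ is H\"older continuous and $\mu$ has a density bounded below on a cube, sphere, or torus. Examples include Gaussian and Mat\'ern kernels, normalized neural tangent kernels on the sphere, and Lipschitz normalized last-layer features.
\end{remark}

We use two standard identities. The Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
-\log\E_Pe^{-U}=\min_Q\{\E_QU+\KL(Q\|P)\},
\end{equation}
with minimizer $dQ\propto e^{-U}dP$. For a centered Gaussian element $Z$ of $L^2(\nu)$ with covariance $S$,
\begin{equation}\label{eq:gauss}
-\log\E e^{-s\|Z-\Delta\|_\nu^2}=\tfrac12\log\det(I+2sS)+s\langle\Delta,(I+2sS)^{-1}\Delta\rangle_\nu .
\end{equation}
Put $\gamma(u)=\frac12\log\det(I+2uK_\nu)$. This function is increasing and concave, and $0\le\gamma(u)\le u$.

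\section{Super-model paradigm}

This section specifies the two stages.

\textbf{Pre-training stage.} A source example is $(x,y)$ with $x\sim\mu$ and $y=\theta_{PT}(x)+\sigma\xi$. Here $\theta_{PT}\in\cH$, $\sigma>0$, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. Each step of SGD draws $b$ fresh examples and updates
\begin{equation}\label{eq:sgd}
\theta\leftarrow\theta-\frac\eta b\sum_{i=1}^b\big(\theta(x_i)-y_i\big)\phi(x_i).
\end{equation}

\begin{assumption}\label{as:stable}
The learning rate satisfies $0<\eta<2/\kappa$, where $\kappa=\frac1b+(1-\frac1b)\|H\|$.
\end{assumption}

Both assumptions are in force throughout. Since $\tr H=1$, we have $\kappa\le1$. The inequality is strict when $b\ge2$ and $\dim\cH\ge2$, so the stable range then extends beyond $2$. When $b\|H\|$ is small, it extends almost to $2b$.

\textbf{Fine-tuning stage.} The user has $N$ independent examples with $x\sim\nu$ and $y=f_{FT}(x)+\xi$, where $f_{FT}\in L^2(\nu)$ and $\xi$ is independent standard Gaussian noise. The \emph{domain shift} is $\Delta=f_{FT}-\theta_{PT}$. It need not belong to $\cH$. With $Q_{PT}$ the steady distribution of \eqref{eq:sgd}, constructed below, the fine-tuned distribution is the minimizer of the empirical PAC-Bayesian objective,
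\begin{equation}\label{eq:posterior}
Q_{FT}(df)\propto\exp\Big\{-\frac14\sum_{i=1}^N(y_i-f(x_i))^2\Big\}\,Q_{PT}(df).
\end{equation}
There is no parameter to tune. We measure performance by
\[
\cE_N(\Delta)=\E\,\E_{f\sim Q_{FT}}\int\min\{(f-f_{FT})^2,4\}\,d\nu,
\]
where the outer expectation is over the target sample. If $|f_{FT}|\le1$, this bounds the excess squared risk of predictions clipped to $[-1,1]$.

\section{Steady distributions in super-model paradigm}

\subsection{The diffusion model}

At $\theta_{PT}$, the gradient noise has covariance $\sigma^2H$. The diffusion model therefore solves $H\Sigma+\Sigma H=(\eta/b)\sigma^2H$, which gives $\Sigma=\tau I$. Here and below,
\[
\tau=\frac{\eta\sigma^2}{2b},\qquad \bar\tau=\frac{\tau}{1-\eta\kappa/2}.
\]
In function space, the predicted prior is the Gaussian process with mean $\theta_{PT}$ and covariance $\tau K$.

\subsection{The exact distribution}

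The exact steady distribution is a mixture of Gaussians, indexed by the inputs seen in the past.

\begin{lemma}\label{lem:steady}
From any initial parameter in $\cH$, the iterates \eqref{eq:sgd} converge in distribution in $L^2(\mu+\nu)$ to a random function $\theta_{PT}+G$, whose law $Q_{PT}$ is invariant. Given the past inputs, $G$ is a centered Gaussian. Its conditional covariance $S$ on $L^2(\nu)$ satisfies
\[
S\succeq\tau K_\nu\ \text{ almost surely},\qquad \E S\preceq\bar\tau K_\nu,
\]
and $\E G(x)^2\le\bar\tau$ for almost every $x$. If $\eta<2$, then $S\preceq(1-\eta/2)^{-1}\tau K_\nu$ almost surely, with equality when $b=1$.
\end{lemma}

\begin{remark}
The covariance of $Q_{PT}$ lies between $\tau K_\nu$ and $\bar\tau K_\nu$ on both sides of $\eta=2$. For $b=1$, the law is exactly Gaussian, because SGD is then an over-relaxed Gibbs sampler in the sense of \citet{adler1981}.
\end{remark}

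\section{Generalization analysis of super-model paradigm}

\subsection{PAC-Bayesian framework}

\begin{definition}[Domain discrepancy]\label{def:disc}
For $s>0$, the discrepancy of the shift $\Delta$ is
\[
D_s(\Delta)=-\log\E e^{-s\|G-\Delta\|_\nu^2}
=\min_Q\big\{s\,\E_{f\sim Q}\|f-f_{FT}\|_\nu^2+\KL(Q\|Q_{PT})\big\}.
\]
Replacing $G$ by a centered Gaussian process with covariance $tK$ gives
\[
D_s^t(\Delta)=\gamma(st)+s\langle\Delta,(I+2stK_\nu)^{-1}\Delta\rangle_\nu
=\gamma(st)+\min_{h\in\cH}\Big\{s\|h-\Delta\|_\nu^2+\frac{\|h\|^2}{2t}\Big\}.
\]
\end{definition}

This is a form of the index of resolvability \citep{barron1991,zhang2006}. At $t=\tau$, the term $\|h\|^2/\tau$ corresponds to the Mahalanobis term in the discrepancy of \citet{he2022}. The link with generalization is known, and we include its short proof.

\begin{lemma}[cf.\ \citealp{zhang2006}]\label{lem:pac}
For every $\Delta\in L^2(\nu)$,
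\[
\cE_N(\Delta)\le\frac{11\,D_{N/4}(\Delta)}{N},\qquad \E\KL(Q_{FT}\|Q_{PT})\le2D_{N/4}(\Delta).
\]
\end{lemma}

\subsection{Generalization bounds}

By Lemma \ref{lem:pac}, each upper bound on $D_s$ is a generalization bound. We first show that the diffusion model is accurate below the threshold.

\begin{theorem}\label{thm:gauss}
For all $\nu$, $\Delta$, and $s$, we have $D_s(\Delta)\le(1-\eta\kappa/2)^{-1}D_s^\tau(\Delta)$. If $\eta<2$, then also
\[
D_s(\Delta)\ge(1-\eta/2)\,D_s^\tau(\Delta).
\]
\end{theorem}

The main result concerns the other side of the threshold.

\begin{theorem}\label{thm:sparse}
Let $\eta>2$. There is a constant $C$, depending only on $(\phi,\mu,\eta,b)$, such that for all $\sigma,\nu,\Delta,s$ and every expansion $h$ with $m$ terms and weight $A$,
\[
D_s(\Delta)\le2s\|h-\Delta\|_\nu^2+\gamma(s\bar\tau)+Cm\log^2\Big(2+m+\frac A\sigma+s\sigma^2\Big).
\]
\end{theorem}

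The proof has two parts. First, we construct a short sequence of batches, with label noise of ordinary size, that moves SGD by exactly $h$. It uses a fixed finite set of anchor inputs. Diverse batches of anchors shrink the error at the anchors, and batches that repeat one anchor amplify it, so these errors can be set to any values in logarithmic time. They in turn determine the coefficient that SGD writes when it visits any other input. Second, we show that SGD follows this sequence approximately, at a logarithmic cost in relative entropy per step.

\begin{remark}
The last two terms are nearly optimal. Lemma \ref{lem:steady} and \eqref{eq:gauss} give $D_s(\Delta)\ge\gamma(s\tau)$ for every $\Delta$. Next, take $m$ kernel functions that are linearly independent in $L^2(\nu)$, with span $E$. For any prior, $\int_Ee^{-D_s(\Delta)}d\Delta\le(\pi/s)^{m/2}$. Their combinations of weight $A$ fill a volume proportional to $A^m$, so one of them has discrepancy at least $m\log A-O(1)$.
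\end{remark}

Theorem \ref{thm:sparse} implies that the steady distribution competes with every inflation of the Gaussian prior.

\begin{theorem}\label{thm:oracle}
Let $\eta>2$. There is a constant $C$, depending only on $(\phi,\mu,\eta,b)$, such that for all $\sigma,\nu,\Delta,s$ and all $t\ge\tau$,
\[
D_s(\Delta)\le4D_s^t(\Delta)+C\big(1+\gamma(st)\big)\log^3\Big(2+st+\frac{\|\Delta\|_\nu}{\sigma}\Big).
\]
\end{theorem}

Since $\gamma(st)\le D_s^t(\Delta)$, every user obtains, up to logarithms, the bound of the scale $t$ that is best for their own domain and sample size.

\subsection{Phase transition in the rate of fine-tuning}

We now show that the two phases have different risks. Let $\mu=\nu$ be uniform on the torus $\mathbb T^d$, and let
\begin{equation}\label{eq:torus}
K(x,x')=\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi ik\cdot(x-x')},\qquad\lambda_k=\lambda_{-k}>0,\qquad\sum_k\lambda_k=1.
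\end{equation}
Let $\cE_N^\beta$ be the supremum of $\cE_N(\Delta)$ over the Sobolev ball $\sum_k(1+|k|)^{2\beta}|\hat\Delta_k|^2\le1$.

\begin{theorem}\label{thm:rates}
Fix $K,\sigma,\eta,b,\beta$. The following bounds hold for all large $N$, with positive constants independent of $N$.

(a) If $\lambda_k\asymp(1+|k|)^{-2r}$ and $0<\beta<r-d/2$, then
\[
\cE_N^\beta\asymp N^{-\beta/r}\ \text{ for }\eta<2,\qquad
\cE_N^\beta\le CN^{-\frac{2\beta}{2\beta+d}}\log^3N\ \text{ for }\eta>2.
\]
(b) If $\lambda_k\asymp e^{-|k|}$ and $\beta>0$, then
\[
\cE_N^\beta\ge c(\log N)^{-2\beta-2}\ \text{ for }\eta<2,\qquad
\cE_N^\beta\le CN^{-\frac{2\beta}{2\beta+d+4}}\ \text{ for }\eta>2.
\]
\end{theorem}

\begin{remark}
No estimator improves on $N^{-2\beta/(2\beta+d)}$, even if it knows $\beta$ and $\theta_{PT}$ \citep{stone1982}. That lower bound uses bounded functions, so truncating the loss does not affect it. Thus, in (a), a prior that depends on neither $\beta$ nor $N$ is minimax up to logarithms for the whole range of $\beta$. In (b), the sample size needed for risk $\varepsilon$ drops from exponential in a power of $1/\varepsilon$ to polynomial.
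\end{remark}

\subsection{Impact of the domain shifts}

The cost of a large shift is quadratic below the threshold, nearly linear at it, and polylogarithmic above it.

\begin{corollary}\label{cor:growth}
Fix all parameters and an expansion $h$ with $\|h\|_\nu>0$. For all large $a$,
\[
\begin{aligned}
ca^2&\le D_s(ah)\le Ca^2&&\text{if }\eta<2,\\
ca&\le D_s(ah)\le Ca\log a&&\text{if }\eta=2,\\
c\log a&\le D_s(ah)\le C\log^2a&&\text{if }\eta>2.
\end{aligned}
\]
\end{corollary}

Finally, no choice of mean and covariance repairs the Gaussian model above the threshold.

\begin{corollary}\label{cor:jump}
In \eqref{eq:torus}, let $d=1$ and $\lambda_k\propto|k|^{-2r}$ for $k\ne0$, with an integer $r\ge2$. Let $\Delta_u=\mathbf 1_{[u,u+1/2]}-\frac12$ for $u\in\mathbb T$. If $\eta>2$, then for all large $s$,
\[
\sup_uD_s(\Delta_u)\le Cs^{1/(2r)}.
\]
If $G$ is replaced in Definition \ref{def:disc} by any Gaussian element of $L^2(\mathbb T)$, even one chosen with knowledge of $s$, this supremum is at least $c\sqrt s$.
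\end{corollary}

\section{Discussion and future work}

The quality of the steady distribution as a prior is decided by its rare excursions. Below $\eta=2$, no batch amplifies the error, and these excursions are as unlikely as the diffusion model predicts. Above $\eta=2$, some batches amplify it, and short sequences of batches reach every sparse shift. The following limits of the analysis remain.

\begin{itemize}
\item \textbf{Model.} The predictor is linear in its parameters, the features are normalized, and pre-training uses fresh examples with Gaussian label noise. We prove nothing about feature learning or repeated passes over a finite source sample.

\item \textbf{Computation.} The guarantees are for the PAC-Bayesian learner \eqref{eq:posterior}. We give no efficient sampler for it, and we do not claim that gradient fine-tuning of one checkpoint attains the same rates.

\item \textbf{Constants.} The constant in Theorem \ref{thm:sparse} is finite in infinite dimension. It depends on the batch size, on $d_0$, and on the conditioning of the anchors, and it diverges at both ends of the interval $2<\eta<2/\kappa$.

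\item \textbf{Sharper estimates.} We have not determined the exact powers of the logarithms, the Sobolev rate at $\eta=2$, or the best exponent in Theorem \ref{thm:rates}(b).
\end{itemize}

\section{Proofs}

Up to the end of Section \ref{sec:oracle}, the positive constants $c,C$ depend only on $(\phi,\mu,\eta,b)$. After that, they may depend on everything fixed in the statement being proved.

\subsection{Proof of Lemma \ref{lem:steady}}

For a batch, put $\hat H=\frac1b\sum_i\phi(x_i)\otimes\phi(x_i)$ and $M=I-\eta\hat H$. Since the features have unit norm,
\begin{equation}\label{eq:second}
\hat H^2\preceq\hat H,\qquad\E\hat H^2=\tfrac1bH+(1-\tfrac1b)H^2\preceq\kappa H.
\end{equation}
The error $g=\theta-\theta_{PT}$ evolves by
\begin{equation}\label{eq:error}
g\leftarrow g-\frac\eta b\sum_i\big(g(x_i)-\sigma\xi_i\big)\phi(x_i)=Mg+\frac{\eta\sigma}b\sum_i\xi_i\phi(x_i).
\end{equation}
Number the batches backward in time. For $v\in\cH$, set $v_0=v$, $v_k=M_kv_{k-1}$, and $Y_k=\langle v_{k-1},\hat H_kv_{k-1}\rangle$. After $n$ steps from an initial error $g_0$, the inner product of the error with $v$ is
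\begin{equation}\label{eq:series}
\langle g_0,v_n\rangle+\frac{\eta\sigma}b\sum_{k=1}^n\sum_{i=1}^b\xi_{k,i}\langle\phi(x_{k,i}),v_{k-1}\rangle.
\end{equation}
Given the inputs, the double sum is a centered Gaussian with variance $2\eta\tau\sum_{k\le n}Y_k$. Put $q(v)=2\eta\tau\sum_{k\ge1}Y_k$. We have
\begin{equation}\label{eq:energy}
\|v_{k-1}\|^2-\|v_k\|^2=2\eta Y_k-\eta^2\|\hat H_kv_{k-1}\|^2.
\end{equation}
By \eqref{eq:second}, the right side has expectation at least $2\eta(1-\eta\kappa/2)\E Y_k$. Summing gives $\E q(v)\le\bar\tau\|v\|^2$. The right side is also at least $2\eta(1-\eta/2)Y_k$ surely. Hence $q(v)\le(1-\eta/2)^{-1}\tau\|v\|^2$ when $\eta<2$.

Next we show that $\E\|v_n\|^2\to0$. The map $\mathcal T(B)=\E[MBM]$ preserves the operator order, and $\mathcal T(I)\preceq I$. So $\mathcal T^n(I)$ decreases strongly to a fixed point $B\succeq0$, which satisfies
\[
HB+BH=\eta\,\E[\hat HB\hat H]\preceq\eta\kappa\|B\|H.
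\]
Multiply on both sides by $e^{-tH}$ and integrate over $t\ge0$. Assumption \ref{as:features} makes $H$ injective, so $e^{-tH}\to0$ strongly. We obtain $B\preceq(\eta\kappa/2)\|B\|I$, and hence $B=0$. Thus $\E\|v_n\|^2=\langle v,\mathcal T^n(I)v\rangle\to0$.

Summing \eqref{eq:energy} now gives $q(v)\ge\tau\|v\|^2$ almost surely. If $b=1$, then $\hat H^2=\hat H$, and the same sum gives $q(v)=(1-\eta/2)^{-1}\tau\|v\|^2$.

Take $v=\phi(x)$ in \eqref{eq:series}. By dominated convergence, the expression converges in mean square in $L^2(\mu+\nu)$ to a limit $G$ that does not depend on $g_0$. We fix a jointly measurable version of it. The first form of \eqref{eq:error} makes sense for functions in $L^2(\mu+\nu)$ and is continuous in mean square, so the law of $G$ is invariant. Finally, $\langle u,Su\rangle_\nu=q(v)$ for $v=\int u\phi\,d\nu$, and $\|v\|^2=\langle u,K_\nu u\rangle_\nu$. Applying the bounds on $q$ to a countable dense set of $u$ finishes the proof. \qed

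\subsection{Proof of Lemma \ref{lem:pac}}

Let $\Lambda(f)=\frac12\sum_i[(y_i-f(x_i))^2-(y_i-f_{FT}(x_i))^2]$ and $\psi(f)=-\log\int e^{-(f-f_{FT})^2/8}d\nu$. For fixed $f$, Gaussian integration gives
\[
\E\Lambda=\tfrac N2\|f-f_{FT}\|_\nu^2,\qquad\E e^{-\Lambda}=1,\qquad\E e^{N\psi-\Lambda/2}=1.
\]
Put $J=\KL(Q_{FT}\|Q_{PT})+\frac12\E_{Q_{FT}}\Lambda$. Since $Q_{FT}$ minimizes this objective, comparison with any fixed $Q$ gives $\E J\le D_{N/4}(\Delta)$. Two applications of \eqref{eq:gibbs} give
\[
N\E_{Q_{FT}}\psi\le J+\log\E_{Q_{PT}}e^{N\psi-\Lambda/2},\qquad
\KL(Q_{FT}\|Q_{PT})\le2J+\log\E_{Q_{PT}}e^{-\Lambda}.
\]
Both logarithms have nonpositive expectation by Jensen's inequality. To conclude, use $-\log z\ge1-z$ and $1-e^{-u^2/8}\ge\min\{u^2,4\}/11$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Let $F(S)$ be the right side of \eqref{eq:gauss}, so that $D_s(\Delta)=-\log\E e^{-F(S)}$. The first term of $F$ is increasing and concave in $S$, and the second is decreasing. Write $\rho(t)=s\langle\Delta,(I+2stK_\nu)^{-1}\Delta\rangle_\nu$. For $z\ge1$, we have $\gamma(zu)\le z\gamma(u)$ and $\rho(zt)\ge\rho(t)/z$. By Jensen's inequality and Lemma \ref{lem:steady},
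\[
D_s(\Delta)\le\E F(S)\le\gamma(s\bar\tau)+\rho(\tau)\le(1-\eta\kappa/2)^{-1}D_s^\tau(\Delta).
\]
If $\eta<2$, then almost surely
\[
F(S)\ge\gamma(s\tau)+\rho\big(\tau/(1-\eta/2)\big)\ge(1-\eta/2)D_s^\tau(\Delta),
\]
which gives the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

We also treat $\eta=2$, for use in Corollary \ref{cor:growth}. Put
\[
\ell(A)=\log(2+A/\sigma)\ \text{ if }\eta>2,\qquad\ell(A)=1+A/\sigma\ \text{ if }\eta=2.
\]
A \emph{plan} of length $n$ is a deterministic sequence $w_0,\dots,w_n\in\cH$ of the form
\[
w_k=w_{k-1}-\frac\eta b\sum_{i=1}^br_{k,i}\,\phi(x_{k,i}),\qquad r_{k,i}=w_{k-1}(x_{k,i})-\sigma u_{k,i},\qquad|u_{k,i}|\le C_0.
\]
It is a possible trajectory of \eqref{eq:error} with bounded noise. The constant $C_0\ge1$ depends only on $(\phi,\mu,\eta,b)$ and is fixed in the proof of Lemma \ref{lem:steer}.

\textbf{Anchors.} Partition $\cX$ into finitely many measurable cells whose images under $\phi$ have diameter at most $\epsilon\le1/4$. Move the $\mu$-mass of each cell to one of its points. Call the resulting measure $\mu_0$, and call its atoms the \emph{anchors}. The operator $H_0=\int\phi\otimes\phi\,d\mu_0$ is within $2\epsilon$ of $H$. We fix $\epsilon$ so small that $\kappa_0=\frac1b+(1-\frac1b)\|H_0\|$ satisfies $\eta\kappa_0<2$.

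Let $V$ be the finite-dimensional span of the anchor features, and let $P$ be the orthogonal projection onto $V$. Let $\alpha>0$ be the least eigenvalue of $H_0$ on $V$. By Assumption \ref{as:features}, each $\phi(x)$ is within $2\epsilon$ of an anchor feature, so
\begin{equation}\label{eq:overlap}
\|P\phi(x)\|\ge1/2\qquad\text{for all }x\in\cX.
\end{equation}
A step that uses only anchors leaves $(I-P)w$ unchanged, and its residuals depend only on $Pw$.

\begin{lemma}[Steering]\label{lem:steer}
Let $\eta\ge2$, and let $p,q\in V$ have norms at most $A$. There is a plan from $p$ to $q$ that uses only anchors, has length at most $C\ell(A)$, and stays in the ball of radius $C(A+\sigma)$.
\end{lemma}

\begin{proof}
\emph{Contracting $p$.} For a batch drawn from $\mu_0$ and any $v\in V$, the calculation \eqref{eq:second} gives
\[
\E\|Mv\|^2\le\|v\|^2-\eta(2-\eta\kappa_0)\langle v,H_0v\rangle\le(1-c)\|v\|^2.
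\]
Some batch of anchors therefore achieves this contraction. Choosing such a batch at each step, with zero noise, we move from $p$ to a point $p'$ with $\|p'\|\le\sigma/\sqrt\alpha$ in at most $C\log(2+A/\sigma)$ steps.

\emph{Contracting $q$ backward in time.} Suppose $v\in V$ and $\|v\|>\sigma/\sqrt\alpha$. Since $\int v^2d\mu_0\ge\alpha\|v\|^2$, some anchor $z$ has $|v(z)|\ge\sqrt\alpha\|v\|>\sigma$. A batch of $b$ copies of $z$, each with noise $u$, changes only the component along $\phi(z)$. It sends the value $y$ at $z$ to $(1-\eta)y+\eta\sigma u$. So $v$ has a predecessor $v^-\in V$ with
\[
v^-(z)=\frac{v(z)-\eta\sigma u}{1-\eta},\qquad\|v^-\|^2=\|v\|^2-v(z)^2+v^-(z)^2.
\]
If $\eta>2$, take $u=0$. Then
\[
\|v^-\|^2\le\big[1-\alpha\big(1-(\eta-1)^{-2}\big)\big]\|v\|^2,
\]
which is a strict contraction. If $\eta=2$, take $u=\frac12\operatorname{sign}v(z)$. Then $\|v^-\|^2\le\|v\|^2-\sigma|v(z)|$, so $\|v^-\|\le\|v\|-\sigma\sqrt\alpha/2$. In both cases, iterating from $q$ reaches a point $q'$ with $\|q'\|\le\sigma/\sqrt\alpha$ in at most $C\ell(A)$ steps. Read forward, these steps form a plan from $q'$ to $q$.

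\emph{Joining $p'$ to $q'$.} Fix a basis $\{\phi(z_j)\}$ of $V$ made of anchor features. Write $q'-p'=\sum_jc_j\phi(z_j)$, where $|c_j|\le C\sigma$. From the current state $w$, a batch of $b$ copies of $z_j$ with $\sigma u=w(z_j)+c_j/\eta$ adds exactly $c_j\phi(z_j)$. Do this once for each $j$. All intermediate states have norm at most $C\sigma$, so $|u|$ is bounded by a constant. We take $C_0\ge1$ to be such a bound.
\end{proof}

\begin{lemma}[Writing an expansion]\label{lem:write}
Let $\eta\ge2$, and let $h=\sum_{j=1}^ma_j\phi(x_j)$ have weight $A$. There is a plan from $0$ to $h$ of length at most $Cm\,\ell(A)$ that stays in the ball of radius $C(A+\sigma)$.
\end{lemma}

\begin{proof}
Put $h_j=(I-P)\sum_{i\le j}a_i\phi(x_i)$, so that $\|h_j\|\le A$. Suppose the plan has reached $h_{j-1}+p$ with $p\in V$ and $\|p\|\le4A$. For $j=1$, this holds at the start. By \eqref{eq:overlap}, there is a multiple $q$ of $P\phi(x_j)$ with
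\[
(h_{j-1}+q)(x_j)=-a_j/\eta,\qquad\|q\|\le2(A+A/\eta)\le3A.
\]
Use Lemma \ref{lem:steer} to move the component in $V$ from $p$ to $q$. This leaves $h_{j-1}$ unchanged. Then apply one noiseless batch of $b$ copies of $x_j$. It adds exactly $a_j\phi(x_j)$. The new state is $h_j+q+a_jP\phi(x_j)$, whose component in $V$ has norm at most $4A$. After $m$ rounds, steer the component in $V$ to $Ph$.
\end{proof}

A plan is unstable: a small change in an early label can be amplified exponentially. We avoid paying for this by prescribing the residuals instead of the labels. The label noise then corrects the errors as they arise.

\begin{lemma}[Cost of a plan]\label{lem:cost}
Suppose a plan of length $n\ge1$ goes from $0$ to $h$ within the ball of radius $B\ge\sigma$. Put $\delta=\sigma/[2nB(1+\sigma\sqrt s)]$. Then
\[
D_s(\Delta)\le2s\|h-\Delta\|_\nu^2+\gamma(s\bar\tau)+Cn\log(1/\delta).
\]
\end{lemma}

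\begin{proof}
Start \eqref{eq:error} from a copy $G_0$ of $G$ and run $n$ further steps. Write
\[
G_k=G_0+W_k,\qquad W_k=-\frac\eta b\sum_{l\le k}\sum_{i=1}^bR_{l,i}\,\phi(X_{l,i}).
\]
Under the true law $\mathbb P$, the $b$ pairs $(X_{k,i},R_{k,i})$ are conditionally independent given the past, with $X_{k,i}\sim\mu$ and $R_{k,i}\sim\mathcal N(G_{k-1}(X_{k,i}),\sigma^2)$. By invariance, $G_n$ has the law of $G$. So \eqref{eq:gibbs} gives, for any other law $\tilde{\mathbb P}$ of these variables,
\begin{equation}\label{eq:tilt}
D_s(\Delta)\le s\,\tilde\E\|G_n-\Delta\|_\nu^2+\KL(\tilde{\mathbb P}\|\mathbb P).
\end{equation}

\emph{The initial state.} Keep the law of the past inputs that generate $G_0$. Given those inputs, reweight the law of $G_0$ by a normalized factor $e^{-s\|G_0\|_\nu^2}$. Let $\KL_0$ be the relative entropy of this change. By \eqref{eq:gibbs}, \eqref{eq:gauss}, and concavity,
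\begin{equation}\label{eq:floor}
s\,\tilde\E\|G_0\|_\nu^2+\KL_0=\tfrac12\E\log\det(I+2sS)\le\gamma(s\bar\tau).
\end{equation}
The reweighted conditional law is again a centered Gaussian, with a smaller covariance. Hence $\tilde\E G_0=0$ and $\tilde\E G_0(x)^2\le\bar\tau\le C\sigma^2$ for $\mu$-almost every $x$.

\emph{The last $n$ steps.} Draw $X_{k,i}$ from $\mu$ conditioned on $\|\phi(X_{k,i})-\phi(x_{k,i})\|\le\delta$, and draw $R_{k,i}\sim\mathcal N(r_{k,i},\sigma^2\delta^2)$. All these draws are independent of one another and of $G_0$. We have $|r_{k,i}|\le CB$ and
\[
\|R_{k,i}\phi(X_{k,i})-r_{k,i}\phi(x_{k,i})\|\le|R_{k,i}-r_{k,i}|+\delta|r_{k,i}|.
\]
By the triangle inequality, for every $k\le n$,
\begin{equation}\label{eq:track}
\big(\tilde\E\|W_k-w_k\|^2\big)^{1/2}\le CnB\delta\le C\min\{\sigma,s^{-1/2}\}.
\end{equation}
Abbreviate $X=X_{k,i}$. The difference between the two means of $R_{k,i}$ is
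\[
G_{k-1}(X)-r_{k,i}=G_0(X)+(W_{k-1}-w_{k-1})(X)+\big(w_{k-1}(X)-w_{k-1}(x_{k,i})\big)+\sigma u_{k,i}.
\]
Each of the four terms has second moment at most $C\sigma^2$ under $\tilde{\mathbb P}$. By Assumption \ref{as:features} and the formula for the relative entropy of two Gaussians, each example contributes at most
\[
d_0\log(1/\delta)+\log(1/\delta)+\frac{\tilde\E(G_{k-1}(X)-r_{k,i})^2}{2\sigma^2}\le C\log(1/\delta)
\]
to the chain rule. Here we used $\delta\le1/2$. Therefore $\KL(\tilde{\mathbb P}\|\mathbb P)\le\KL_0+Cn\log(1/\delta)$.

Finally, $G_0$ is centered and independent of $W_n$ under $\tilde{\mathbb P}$. Using $\|\cdot\|_\nu\le\|\cdot\|$ and \eqref{eq:track},
\[
s\,\tilde\E\|G_n-\Delta\|_\nu^2\le s\,\tilde\E\|G_0\|_\nu^2+2s\|h-\Delta\|_\nu^2+C.
\]
Insert these bounds and \eqref{eq:floor} into \eqref{eq:tilt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Apply Lemma \ref{lem:cost} to the plan of Lemma \ref{lem:write}. It has $n\le Cm\log(2+A/\sigma)$ and $B=C(A+\sigma)$, so $\log(1/\delta)\le C\log(2+m+A/\sigma+s\sigma^2)$.
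\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:oracle}

We need a Nystr\"om approximation with controlled coefficients. Results of this type are known. The first half of the proof adapts the trace argument for pivoted Cholesky approximation \citep{chen2025}.

\begin{lemma}\label{lem:nystrom}
Let $\lambda_j$ be the eigenvalues of $K_\nu$, let $\lambda>0$, and put $n_\lambda=\sum_j\min\{1,\lambda_j/\lambda\}$. For every $h\in\cH$, there is an expansion $h'$ with $m\le C(1+n_\lambda)\log(2+1/\lambda)$ terms and weight $m\|h\|/\lambda$ such that $\|h-h'\|_\nu^2\le\lambda\|h\|^2$.
\end{lemma}

\begin{proof}
The operator $H_\nu=\int\phi\otimes\phi\,d\nu$ has the same nonzero eigenvalues as $K_\nu$. We select points one at a time. For the current selection, put
\[
R=\Big(\lambda I+\sum_i\phi(x_i)\otimes\phi(x_i)\Big)^{-1},\qquad T=\tr(H_\nu R).
\]
Let $B\succeq0$ be of trace class. By the Sherman--Morrison formula, adding a point $x$ decreases $\tr(BR)$ by $\langle\phi(x),RBR\phi(x)\rangle/(1+\langle\phi(x),R\phi(x)\rangle)$. Averaging the numerator and the denominator under $\nu$ shows that some $x$ achieves a decrease of at least
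\begin{equation}\label{eq:greedy}
\tr(BRH_\nu R)/(1+T).
\end{equation}

First take $B=H_\nu$. Put $U=H_\nu^{1/2}RH_\nu^{1/2}\preceq H_\nu/\lambda$, and compute its trace in an eigenbasis of $H_\nu$. At most $n_\lambda$ eigenvalues of $H_\nu$ exceed $\lambda$, and the other diagonal entries of $U$ sum to at most $n_\lambda$. Thus $T\le(n_\lambda\tr U^2)^{1/2}+n_\lambda$. While $T\ge2n_\lambda+1$, the decrease \eqref{eq:greedy} equals $\tr U^2/(1+T)\ge T/(8n_\lambda)$. Initially $T=1/\lambda$. So $T<2n_\lambda+1$ after at most $1+8n_\lambda\log(2+1/\lambda)$ selections, and further selections preserve this.

Next take $B=h\otimes h$. The quantity $\langle h,Rh\rangle$ lies in $[0,\|h\|^2/\lambda]$, and each selection decreases it by at least $\|Rh\|_\nu^2/(2n_\lambda+2)$. Within $\lceil2n_\lambda+2\rceil$ further selections, we therefore meet an $R$ with $\|Rh\|_\nu^2\le\|h\|^2/\lambda$. For this $R$, the vector
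\[
h'=h-\lambda Rh=\sum_i\langle\phi(x_i),Rh\rangle\phi(x_i)
\]
has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $h$ attain the minimum in the definition of $D_s^t(\Delta)$. Comparison with the zero vector gives $\|h\|^2\le2st\|\Delta\|_\nu^2$. Apply Lemma \ref{lem:nystrom} with $\lambda=1/(2st)$. Then
\[
2s\|h'-\Delta\|_\nu^2\le4s\|h-\Delta\|_\nu^2+4\|h\|^2/(2t)\le4D_s^t(\Delta).
\]
Put $L=\log(2+st+\|\Delta\|_\nu/\sigma)$. Since $n_\lambda\le\min\{3\gamma(st),2st\}$, the expansion $h'$ has
\[
m\le C(1+\gamma(st))L,\qquad m\le C(2+st)^2,\qquad A\le m(2st)^{3/2}\|\Delta\|_\nu.
\]
Since $t\ge\tau$, we also have $s\sigma^2\le Cst$ and $\gamma(s\bar\tau)\le C\gamma(st)$. The logarithm in Theorem \ref{thm:sparse} is thus at most $CL$, and that theorem applied to $h'$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}

In both cases $\phi$ is H\"older continuous, so Assumption \ref{as:features} holds. Put $s=N/4$.

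\textbf{Upper bounds.} In case (a), we have $\gamma(u)\le Cu^{d/(2r)}$ for $u\ge1$, and $(1+y)^{-1}\le y^{-\beta/r}$ for $y>0$. Hence, for $st\ge1$ and $\Delta$ in the Sobolev ball,
\[
D_s^t(\Delta)=\gamma(st)+\sum_k\frac{s|\hat\Delta_k|^2}{1+2st\lambda_k}\le C(st)^{d/(2r)}+Cs(st)^{-\beta/r}.
\]
For $\eta<2$, take $t=\tau$ and use Theorem \ref{thm:gauss}. Since $d/(2r)<1-\beta/r$, this gives $D_s\le CN^{1-\beta/r}$. For $\eta>2$, take $st=N^{2r/(2\beta+d)}$. Then $t\ge\tau$ for large $N$, and Theorem \ref{thm:oracle} gives $D_s\le CN^{d/(2\beta+d)}\log^3N$.

In case (b), take $2st=e^{2\omega}$ with $\omega=N^{1/(2\beta+d+4)}$. Then $t\ge\tau$ for large $N$, and $\gamma(st)\le C\omega^{d+1}$. Splitting the sum over $k$ at $|k|=\omega$ bounds it by $Cs\omega^{-2\beta}$. Theorem \ref{thm:oracle} gives $D_s\le C(N\omega^{-2\beta}+\omega^{d+4})$. All three upper bounds now follow from Lemma \ref{lem:pac}.

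\textbf{Lower bounds.} Let $\eta<2$. As in \citet{castillo2008}, the idea is that the prior gives too little mass to a neighborhood of the truth. For positive integers $\omega$ and $p$, let
\[
\Delta(x)=(1+\omega)^{-\beta}\cos(2\pi\omega x_1),\qquad T=2^{-p}(I-\mathsf S)^p,
\]
where $\mathsf S$ translates the first coordinate by $1/(2\omega)$. Then $\Delta$ lies in the Sobolev ball, and $T\Delta=\Delta$.

The functional $[g]=(\int\min\{g^2,4\}d\nu)^{1/2}$ is subadditive, invariant under translations, and at most $\|g\|_\nu$. The operator $T$ is a combination of $p+1$ translations with coefficients of modulus at most one. Since $|\Delta|\le1$, for every $g$ we have
\[
\|\Delta\|_\nu=[T\Delta]\le(p+1)[g-\Delta]+\|Tg\|_\nu.
\]
Take $g=f-\theta_{PT}$, square, and average:
\begin{equation}\label{eq:lower}
\|\Delta\|_\nu^2\le2(p+1)^2\cE_N(\Delta)+2Z,\qquad Z=\E\,\E_{Q_{FT}}\|Tg\|_\nu^2.
\end{equation}

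The eigenvalues of $TK_\nu T^*$ are $\lambda_k\sin^{2p}(\pi k_1/(2\omega))$. Let $\zeta_\infty$ be their maximum and $\zeta_1$ their sum. Put $\tau_+=\tau/(1-\eta/2)$. By Lemma \ref{lem:steady}, $TG$ is conditionally a centered Gaussian with covariance at most $\tau_+TK_\nu T^*$. Using $-\frac12\log(1-y)\le y$ on $[0,\frac12]$, we get
\[
\log\E\exp\frac{\|TG\|_\nu^2}{4\tau_+\zeta_\infty}\le\frac{\zeta_1}{2\zeta_\infty}.
\]
Now apply \eqref{eq:gibbs}, Lemma \ref{lem:pac}, and Theorem \ref{thm:gauss}:
\begin{equation}\label{eq:Z}
Z\le8\tau_+\zeta_\infty D_s(\Delta)+2\tau_+\zeta_1\le C\zeta_\infty\big(N\|\Delta\|_\nu^2+\gamma(s\tau)\big)+C\zeta_1.
\end{equation}

In case (a), take $p=\lceil r\rceil$. Then $\zeta_\infty\le C\omega^{-2r}$ and $\zeta_1\le C\omega^{d-2r}$. Take $\omega=\lceil LN^{1/(2r)}\rceil$ with $L\ge1$. Then \eqref{eq:Z} gives
\[
Z\le CL^{-2r}\|\Delta\|_\nu^2+C\omega^{d-2r}.
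\]
Since $d-2r<-2\beta$, we have $Z\le\|\Delta\|_\nu^2/4$ for a large fixed $L$ and all large $N$. By \eqref{eq:lower}, $\cE_N(\Delta)\ge cN^{-\beta/r}$.

In case (b), take $p=\omega=\lceil8\log N\rceil$. For $|k|\le\omega/3$, the sine has modulus at most $1/2$. The remaining $\lambda_k$ sum to at most $Ce^{-\omega/4}$. Hence $\zeta_\infty\le\zeta_1\le CN^{-2}$, and \eqref{eq:Z} gives $Z\le C/N$. By \eqref{eq:lower}, $\cE_N(\Delta)\ge c(\log N)^{-2\beta-2}$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:growth}]
The case $\eta<2$ follows from Theorem \ref{thm:gauss}. The upper bounds for $\eta\ge2$ follow from Lemmas \ref{lem:write} and \ref{lem:cost}. For the lower bounds, put $\Xi=\langle G,h\rangle_\nu$. If $\|G-ah\|_\nu\le a\|h\|_\nu/2$, then $\Xi\ge a\|h\|_\nu^2/2$. So
\[
e^{-D_s(ah)}\le\mathbb P\big(\Xi\ge a\|h\|_\nu^2/2\big)+e^{-sa^2\|h\|_\nu^2/4}.
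\]
Since $\Xi$ has finite variance, the probability is at most $C/a^2$. This settles $\eta>2$.

For $\eta=2$, use the notation from the proof of Lemma \ref{lem:steady}, with $v=\int h\phi\,d\nu$. Given the inputs, $\Xi$ is a centered Gaussian with variance $2\eta\tau\sum_kY_k$. Every $M_k$ has norm at most one, so $\|v_k\|\le\|v\|$ and $Y_k\le\|v\|^2$. Apply the bound on $\E q$ to $v_k$. It shows that the conditional expectation of $\sum_{j\ge k}Y_j$, given the first $k$ batches, is at most a constant $C_1$. Successive conditioning gives
\[
\E\Big(\sum_kY_k\Big)^n\le n!\sum_{k_1\le\dots\le k_n}\E[Y_{k_1}\cdots Y_{k_n}]\le n!\,C_1^n.
\]
Hence $\E e^{c\Xi}=\E e^{c^2\eta\tau\sum_kY_k}<\infty$ for some $c>0$, and the probability above decays exponentially in $a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jump}]
Let $h$ be the convolution of $\Delta_u$ with $2r-1$ copies of the uniform density on $[0,\delta]$. Then $\|h-\Delta_u\|_\nu^2\le C\delta$ and $\hat h_0=0$. For $k\ne0$,
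\[
\hat h_k=\frac{(-1)^r\delta^{1-2r}}{(2\pi k)^{2r}}\,e^{-2\pi iku}(1-e^{-\pi ik})(1-e^{-2\pi ik\delta})^{2r-1}.
\]
Expanding the product gives $\hat h_k=\lambda_k\sum_{j=1}^{4r}a_je^{-2\pi ikx_j}$, with real coefficients satisfying $\sum_ja_j=0$ and $\sum_j|a_j|\le C\delta^{1-2r}$. The identity thus holds at $k=0$ as well, so $h$ is an expansion with $4r$ terms. Theorem \ref{thm:sparse} with $\delta=1/s$ gives $D_s(\Delta_u)\le Cs^{1/(2r)}+C\log^2s$.

Now consider a Gaussian with any mean and with covariance $S$, and put $B=I+2sS$. For uniform $u$, the function $\Delta_u$ has mean zero. Its covariance $\Gamma$ has eigenvalue $(\pi k)^{-2}$ at each odd frequency $k$. So $2s\Gamma\succeq\Pi$ for an orthogonal projection $\Pi$ of rank at least $c\sqrt s$. By \eqref{eq:gauss}, the average of the discrepancy over $u$ is at least
\[
\tfrac12\tr\log B+s\tr(B^{-1}\Gamma)\ge\tfrac12\tr\big[\Pi(\log B+B^{-1})\big]\ge\tfrac12\operatorname{rank}\Pi,
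\]
because $\log B\succeq0$ and $\log y+1/y\ge1$.
\end{proof}

\end{document}
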